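# Exponentially Small Initialization Makes the Over-Parameterized SVM Nearly Minimax for Noiseless Sparse Halfspaces, Without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the error of unregularized gradient descent on the over-parameterized support vector machine (SVM) of Sui, He and Bai when it is run to convergence. We assume $p\ge 2n$ sub-Gaussian features with an independent Gaussian component, an initialization size $\alpha\le p^{-C}$, and a small step size. No incoherence or signal strength condition is needed. For noiseless labels from an $s$-sparse halfspace with $2\le s\le n$, the worst-case directional error is
$$\frac sn+\Big(\frac{s}{n\log^2(1/\alpha)}\Big)^{1/3},$$
with upper and lower bounds that match up to a power of $\log p$. A polynomially small initialization therefore gives the slow rate $(s/n)^{1/3}$ of the maximum $\ell_1$-margin classifier. The minimax rate $s/n$ is attained exactly when $\log(1/\alpha)$ reaches $n/s$, up to logarithms, and this requires neither knowledge of $s$ nor early stopping. The result follows from a two-sided bound that holds simultaneously for all label vectors and all sparse directions.

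## 1 Introduction

Gradient descent on the over-parameterization $\beta=w\odot w-v\odot v$ favors sparse solutions when it starts near zero. The usual explanation is that it imitates an $\ell_1$ penalty. In sparse regression, a polynomially small initialization and early stopping give the rate of the Lasso [20, 24]. In classification with the exponential loss, the iterates converge in direction to the maximum $\ell_1$-margin classifier [11, 15].

For classification, imitating $\ell_1$ has a cost. An $s$-sparse halfspace can be learned from $n$ noiseless Gaussian samples with error $s/n$, up to logarithms [12]. The maximum $\ell_1$-margin classifier has error of order $n^{-1/3}$, again up to logarithms, even when $s$ is fixed [18].

Sui, He and Bai [19] applied the same over-parameterization to a smoothed hinge loss. Their algorithm has a natural end point, because the updates vanish once every margin reaches one. They report that it outperforms the $\ell_1$-regularized SVM, and that its error keeps falling as the initialization shrinks from $10^{-4}$ to $10^{-10}$. Their theory concerns an early window of iterations and states the same rate as explicit regularization. It leaves open how accurate the end point is, whether it can beat its $\ell_1$ counterpart, and how small the initialization should be. We answer these questions for a broad class of random designs.

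### 1.1 Our Contributions

All results assume $p\ge2n$ and sub-Gaussian covariates with an independent Gaussian component. The results on gradient descent also assume $\alpha\le p^{-C}$ and a small step size. Rates in this subsection omit powers of $\log p$.

First, we give a formula for the error at convergence (Theorem 1). For any labels and any $s$-sparse unit vector $\beta^*$, the distance from the normalized output to $\beta^*$ is
$$\Big(\frac{\|\beta^*\|_1^2}{n\log^2(1/\alpha)}\Big)^{1/3}+\Big(\frac1n\sum_{i=1}^n(-y_ix_i^T\beta^*)_+^2\Big)^{1/3},$$
up to an additive term $s/n$. We prove both the upper and the lower bound. The features may be correlated and the coefficients may be arbitrarily small.

Second, we identify the initialization needed for optimality (Corollary 1). On noiseless data, the converged estimator has the minimax rate $s/n$ if and only if $\log(1/\alpha)$ is at least of order $n/s$. A single choice with $\log(1/\alpha)\ge n$ works for every $s$, needs only polynomially many iterations, and adapts to approximate sparsity (Corollary 2).

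Third, we show that the maximum $\ell_1$-margin classifier obeys the same formula with $\log(1/\alpha)$ replaced by $1$ (Theorem 2). On the same noiseless sample, gradient descent from a small enough initialization thus has worst-case error $s/n$, while the hard-margin $\ell_1$-SVM has worst-case error $(s/n)^{1/3}$.

### 1.2 Related Work

Sui, He and Bai [19] state an early-stopped rate $\sqrt{s\log p/n}$ for estimating a population hinge minimizer, and they ask whether their incoherence assumption can be relaxed. Their coherence is a maximum over subsets of samples. For a standard Gaussian design it stays of constant order, as one sees by selecting the samples on which two columns agree in sign. We analyze their algorithm but do not use their theorem.

For exponential-type losses, the interplay of initialization and training accuracy is studied in [15]. For least squares, Woodworth et al. [22] show that exponentially small initialization can be needed for the implicit penalty to approximate the $\ell_1$ norm. In our setting it takes the estimator past the $\ell_1$ solution.

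The closest statistical results concern the maximum $\ell_1$ margin. Chinot et al. [8] prove upper bounds of order $n^{-1/3}$ for it and for AdaBoost. Stojanovic, Donhauser and Yang [18] prove that this rate is tight for standard Gaussian features, and leave anisotropic and non-Gaussian features open. Theorem 2 covers such features, with less precise logarithms. For signals that are only bounded in $\ell_1$, the exponent $1/3$ cannot be improved [5].

In one-bit compressed sensing, the rate $s/n$ is optimal [1, 12]. Iterative hard thresholding attains it for Gaussian designs, with fewer logarithms than we obtain, when the sparsity level is supplied [4, 6, 10, 14]. Zhang [23] gives a related active learning algorithm for isotropic log-concave designs. Our contribution is that gradient descent attains this rate with no sparsity constraint at all, together with the law that governs when it does.

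Several ingredients of the proof have precedents. Multiplicative updates and mistake bounds go back to Winnow [13], whose link with squared parameters appears in [2]. Our dual variables are those of saddle-to-saddle dynamics [17], and our potential is of the kind used for inverse scale space flows [16]. The last stage uses the quotient property of random matrices [21]. The sparsity argument combines Maurey's counting method with Gaussian anti-concentration, in the spirit of [7]. It can be viewed as a uniform version of freezing in the random energy model [9].

## 2 Model and Algorithms

### 2.1 Notations

We write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, and $\odot$ for the Hadamard product. The vector $u_I$ agrees with $u$ on $I$ and is zero elsewhere. A vector is $k$-sparse if it has at most $k$ nonzero entries. Throughout,
$$L=\log p,\qquad \Lambda=\log(1/\alpha^2).$$
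Constants $c,C,C_0,C_1,\dots$ are positive and depend only on the parameters $K,\sigma$ of Assumption 1. Unnumbered constants may change from line to line, and $a\lesssim b$ means $a\le Cb$. We take $p$ larger than such a constant, since otherwise our probability bound is vacuous.

### 2.2 Sparse halfspaces and the $\ell_1$ margin

The sample is $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$ for $i\le n$, and $X$ is the matrix with rows $x_i^T$. We compare a nonzero $\beta$ with a unit vector $\beta^*$ through the directional error
$$d(\beta,\beta^*)=\big\|\beta/\|\beta\|-\beta^*\big\|.$$
Under Assumption 1, this is within constant factors of the probability that the two classifiers disagree on a new point (Appendix C.1). The labels are *noiseless* if $y_i=\operatorname{sign}(x_i^T\beta^*)$ for all $i$.

A maximum $\ell_1$-margin classifier, or hard-margin $\ell_1$-SVM, is any
$$\beta^{\rm mm}\in\arg\min\{\|\beta\|_1:\ y_ix_i^T\beta\ge1\text{ for all }i\}.$$

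### 2.3 Implicit regularization via gradient descent

We study the algorithm of [19] with no cap on the number of iterations. It applies gradient descent in $(w,v)$ to Nesterov's smoothing of the hinge loss.

> **Algorithm 1.** Given $\alpha,\eta,\gamma$, set $w_0=v_0=\alpha\mathbf 1$. For $t=0,1,\dots$ compute
> $$\beta_t=w_t\odot w_t-v_t\odot v_t,\qquad \mu_{t,i}=\operatorname{median}\Big(0,\frac{1-y_ix_i^T\beta_t}{\gamma n},1\Big),$$
> $$G_t=\frac1n\sum_{i=1}^n\mu_{t,i}y_ix_i,\qquad w_{t+1}=w_t\odot(\mathbf 1+2\eta G_t),\qquad v_{t+1}=v_t\odot(\mathbf 1-2\eta G_t).$$
> Stop if $\mu_t=0$.

After a stop we regard the sequence as constant.

Our proofs also cover a *logistic variant*. It uses $\mu_{t,i}=1/(1+\exp(y_ix_i^T\beta_t))$ until all margins are at least one, and then sets $\mu_t=0$.

## 3 Theoretical Analysis

We begin with the quantities that determine the error.

**Definition 1.** A vector $\beta$ is *fitted* if $y_ix_i^T\beta\ge1/2$ for all $i$. For an $s$-sparse unit vector $\beta^*$, define the misfit $\zeta$ and the rate $\mathcal R_\Lambda$ by
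$$\zeta=\Big(\frac1n\sum_{i=1}^n(-y_ix_i^T\beta^*)_+^2\Big)^{1/3},\qquad \mathcal R_\Lambda=\frac sn+\zeta+\Big(\frac{\|\beta^*\|_1^2}{n\Lambda^2}\Big)^{1/3}.$$

For noiseless labels, $\zeta=0$.

**Assumption 1.** We have $p\ge2n$. The $x_i$ are independent copies of $x=\xi+\sigma g$, where $\sigma>0$ and $g\sim N(0,I_p)$ is independent of $\xi$. Moreover, $\mathbb E\exp((x^Tu)^2/K^2)\le2$ for every unit vector $u$.

**Assumption 2.** For a sufficiently large constant $C_0\ge4$,
$$0<\alpha\le p^{-C_0},\qquad 0<\gamma\le\frac1n,\qquad 0<\eta\le\frac1{C_0\sqrt n\,\Lambda\log p}.$$

Assumption 1 holds for $N(0,\Sigma)$ whenever the eigenvalues of $\Sigma$ lie between two positive constants. It also allows non-Gaussian, dependent coordinates. Assumption 2 does not involve $s$ or $\beta^*$.

**Theorem 1.** *Under Assumption 1 there is an event $\mathcal E$, depending only on $X$ and of probability at least $1-C/p$, on which the following holds for all $y\in\{-1,1\}^n$ and all $\alpha,\gamma,\eta$ satisfying Assumption 2.*

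*(a) Algorithm 1 converges to a vector $\widehat\beta$ whose margins are all at least one. All but at most $Cn^{3/2}\Lambda/\eta$ iterates are fitted.*

*(b) Let $\beta$ be $\widehat\beta$ or any fitted iterate. For every $1\le s\le n$ and every $s$-sparse unit vector $\beta^*$,*
$$c\,L^{-14}\,\mathcal R_\Lambda\ \le\ d(\beta,\beta^*)+\frac sn\ \le\ C\,L^{14}\,\mathcal R_\Lambda.\tag{1}$$

*The same statements hold for the logistic variant.*

We have not optimized the power of $L$. Since $\mathcal E$ does not depend on the labels, they may be chosen adversarially after seeing $X$. The noiseless case gives the law announced in the abstract.

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $2\le s\le n$. On $\mathcal E$, the supremum of $d(\widehat\beta,\beta^*)$ over $s$-sparse unit vectors $\beta^*$, each with its noiseless labels, lies within a factor $CL^{14}$ of*
$$\frac sn+\Big(\frac{s}{n\Lambda^2}\Big)^{1/3}.$$
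*For every estimator, the corresponding supremum is at least $cs/n$.*

The two terms balance at $\Lambda=n/s$. With $\alpha=p^{-C_0}$ the rate is $(s/n)^{1/3}$, and with $\Lambda\ge n$ it is $s/n$ for all $s$ at once. If $\Lambda=\max(n,2C_0L)$ and the largest admissible step is used, a fitted iterate appears within $O(n^2\Lambda^2L)$ iterations. Weights this small can be stored through their logarithms.

The same initialization adapts to approximate sparsity.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\Lambda\ge n$. Let $\beta^\circ$ be any unit vector, and let $\tau_s$ be its $\ell_2$ norm after its $s$ largest entries in absolute value are removed. Suppose $y_i=\operatorname{sign}(x_i^T\beta^\circ+\epsilon_i)$, where the $\epsilon_i$ are independent of the covariates and their components, and $\mathbb E|\epsilon_i|^3\le\varsigma^3$. Then*
$$\mathbb E\big[d(\widehat\beta,\beta^\circ)\mathbf 1_{\mathcal E}\big]\lesssim L^{14}\Big(\min_{1\le s\le n}\Big\{\frac sn+\tau_s\Big\}+\varsigma\Big).$$

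Explicit margin maximization gains nothing comparable.

**Theorem 2.** *Under Assumption 1, on $\mathcal E$, for all labels, all $1\le s\le n$ and all $s$-sparse unit vectors $\beta^*$, every $\beta^{\rm mm}$ satisfies (1) with $\mathcal R_1$ in place of $\mathcal R_\Lambda$.*

**Proof Sketch.** A classifier can enlarge small margins in two ways: it can rescale the features it already uses, or it can recruit new ones. The $\ell_1$ norm charges the same price for both. Multiplicative dynamics do not. A dormant feature must climb a distance $\Lambda$ on the logarithmic scale, whereas rescaling an active feature by a polynomial factor costs only $O(L)$.

To make this precise, define
$$a_t=\frac{4\eta}{n\Lambda}\sum_{t'<t}\mu_{t'},\qquad A_t=\|a_t\|_1,\qquad \rho_t=X^T(y\odot a_t).\tag{2}$$
We call $A_t$ the *dual mass*. Every non-negligible coordinate satisfies $|\beta_{t,j}|\asymp e^{\Lambda(|\rho_{t,j}|-1)}$.

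We first show that the dual mass stays small for all time. A vector with small $\ell_1$ norm cannot make many columns of $X$ nearly tie for the largest correlation. The exponential then concentrates $\beta_t$ on few coordinates. This sparsity yields the upper bound. It also yields the lower bound, because a sparse correction to the margins must have a sizable $\ell_2$ norm.

The next three propositions hold on $\mathcal E$, the first two under Assumption 2. We put $m=n\mathcal R_\Lambda$, so that $m\ge s$.

**Proposition 1 (Analyzing the Dual Mass).** *For every $t$, we have $A_t\le L^4\sqrt m$.*

**Proposition 2 (Analyzing Sparsity).** *If $k\ge L^4\max(1,A_t^2)$, then every $k$-sparse vector $u$ satisfies*
$$\|\beta_t-u\|_1\le C\sqrt k\,\|\beta_t-u\|+p\alpha.$$

**Proposition 3 (Analyzing the Error).** *Let $\Lambda\ge1$ be arbitrary. Suppose that $\beta$ is fitted and that, with $r=\|\beta\|$,*
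$$\|\beta\|_1\lesssim L^5\Lambda\sqrt m,\qquad \|\beta-r\beta^*\|_1\lesssim L^6\sqrt m\,\|\beta-r\beta^*\|+p^{-3}.$$
*Then (1) holds.*

## 4 Conclusion

For the designs and step sizes considered here, the initialization determines the exponent of the error of the converged over-parameterized SVM. On noiseless sparse problems, raising $\log(1/\alpha)$ from order $\log p$ to $n/s$ moves the rate from that of the maximum $\ell_1$ margin to the minimax rate, up to logarithms.

Several questions remain. We do not know the correct power of $\log p$, or whether larger step sizes obey the same law. Our lower bound concerns fitted iterates and does not limit what earlier stopping can achieve, particularly with noisy labels. Finally, it would be useful to remove the Gaussian component from Assumption 1.

# Appendix

Appendix A defines $\mathcal E$ and describes the dynamics. Appendix B derives the theorems and corollaries from the propositions. Appendix C proves the technical lemmas and the propositions.

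## A Gradient Descent Dynamics

For integers $l$ and vectors $b\in\mathbb R^n$, put
$$\theta_l=\frac12+\frac lL,\qquad N_l(b)=\#\{j:|(X^Tb)_j|>\theta_l\}.$$
Let $\mathcal E$ be the event in the following lemma, which is proved in Appendix C.1. Its constants do not depend on $C_0$.

**Lemma 1.** *Under Assumption 1, the following hold with probability at least $1-C/p$, for all $b\in\mathbb R^n$ and $u\in\mathbb R^p$.*

**(P1)** $c\sqrt p\,\|b\|\le\|X^Tb\|\le C\sqrt p\,\|b\|$.

**(P2)** $|b^TXu|\le C_1\sqrt L\,(\|b\|_1\|u\|+\|b\|\|u\|_1)$.

**(P3)** *If $k\ge1$ and $E$ is an intersection of two open or closed affine halfspaces with $k$-sparse normals, then*
$$\tfrac12n\,\mathbb P(x\in E)-CkL\le\#\{i:x_i\in E\}\le2n\,\mathbb P(x\in E)+CkL.$$

**(P4)** *If $A\ge\max(1,\|b\|_1)$ and $0\le l\le L$, then $N_l(b)\le C_2\,(N_{l+1}(b)+A^2L^4)$.*

We record some consequences. By (P2), $\max_{i,j}|x_{ij}|\le2C_1\sqrt L$. Taking $b=(Xu)_I$ in (P2) gives, for every set $I$ of rows,
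$$\|(Xu)_I\|\le C_1\sqrt L\,\big(\sqrt{|I|}\,\|u\|+\|u\|_1\big).\tag{3}$$
Suppose $\lambda\ge2C_1\sqrt L\|u\|$ and $I=\{i:|x_i^Tu|>\lambda\}$. The first term on the right of (3) is then at most half of the left side, so
$$\lambda\sqrt{|I|}\le\|(Xu)_I\|\le2C_1\sqrt L\,\|u\|_1.\tag{4}$$
By symmetry, (4) also holds with $X^T$ in place of $X$.

One-dimensional marginals of $x$ have density at most $1/\sigma$. The projection of $\xi$ onto any plane has norm at most $2K$ with probability at least $1/2$. Hence every two-dimensional marginal of $x$ has density at least $c$ on the centered disc of radius $11$. By (P3), every $s$-sparse unit vector $\beta^*$ and every $\tau>0$ satisfy
$$cn\min(\tau,1)-CsL\le\#\{i:|x_i^T\beta^*|\le\tau\}\le C(n\tau+sL).\tag{5}$$

The estimates on the iterates use three properties of the weights:
$$0\le\mu_{t,i}\le1,\qquad \mu_{t,i}\ge\tfrac13\ \text{ if }y_ix_i^T\beta_t\le\tfrac12,\qquad \sum_i\mu_{t,i}y_ix_i^T\beta_t\le3L\|\mu_t\|_1.\tag{6}$$
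They are immediate for Algorithm 1, since $\gamma n\le1$. For the logistic variant only the last needs checking. Before the stop, $\|\mu_t\|_1\ge1/4$. Margins at most $2L$ contribute at most $2L\|\mu_t\|_1$, and larger margins contribute at most $2Ln/p^2\le L/4$.

Put
$$\nu_t=\frac{\|\mu_t\|_1}{n},\qquad \delta=\frac{3L}{\min(\Lambda,p)}\le\frac12.$$
Then $A_{t+1}-A_t=4\eta\nu_t/\Lambda\le1$.

**Lemma 2.** *On $\mathcal E$ and under Assumption 2, for all $t$ and $j$,*
$$\pm\beta_{t,j}\le e^{\Lambda(\pm\rho_{t,j}-1)},\qquad |\beta_{t,j}|\ge\tfrac13e^{\Lambda(|\rho_{t,j}|-1)}\ \text{ if }|\rho_{t,j}|\ge\tfrac12,\tag{7}$$
$$\|\beta_t\|_1\le1+5L\Lambda A_t,\qquad \|\rho_t\|_\infty\le1+\delta,\qquad \|a_t\|\le C_3.\tag{8}$$

*Proof.* By (P1), choose $C_3$ so that $\|X^Tb\|_\infty\le3/2$ implies $\|b\|\le C_3$. We show that $A_t\le C_3\sqrt n+1$ implies (7) and (8) at time $t$. The last bound in (8) then gives $A_{t+1}\le C_3\sqrt n+1$, so the lemma follows by induction.

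We have $\|G_{t'}\|_\infty\le2C_1\sqrt L\,\nu_{t'}$ and $\nu_{t'}\le1$. For $C_0$ large, this gives $2\eta\|G_{t'}\|_\infty\le1/2$ and
$$8\eta^2\sum_{t'<t}\|G_{t'}\|_\infty^2\le8C_1^2L\eta\Lambda A_t\le1.$$
Note that $\Lambda\rho_t=4\eta\sum_{t'<t}G_{t'}$. The inequalities $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$ yield
$$e^{\Lambda(\rho_{t,j}-1)-1}\le w_{t,j}^2\le e^{\Lambda(\rho_{t,j}-1)}.$$
The same bounds hold for $v_{t,j}^2$ with $-\rho_{t,j}$. Since $e^{-1}-e^{-\Lambda}\ge1/3$, this proves (7).

Let $W_t=\|w_t\|^2+\|v_t\|^2$, so that $\|\beta_t\|_1\le W_t$. By the update rule and (6),
$$
\begin{aligned}
W_{t'+1}&\le(1+4\eta^2\|G_{t'}\|_\infty^2)W_{t'}+4\eta\,G_{t'}^T\beta_{t'}\\
&\le(1+4\eta^2\|G_{t'}\|_\infty^2)W_{t'}+3L\Lambda(A_{t'+1}-A_{t'}).
\end{aligned}
$$
Thus $W_t\le e^{1/2}(2p\alpha^2+3L\Lambda A_t)\le1+5L\Lambda A_t$.

It follows that $e^{\Lambda(|\rho_{t,j}|-1)}\le eW_t\le p^2\Lambda$. Hence $\|\rho_t\|_\infty\le1+\log(p^2\Lambda)/\Lambda\le1+\delta$. The choice of $C_3$ now gives $\|a_t\|\le C_3$. ∎

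We use two further facts repeatedly. By (7), the coordinates with $|\rho_{t,j}|\le1/2$ contribute at most $p\alpha\le p^{-3}$ to $\|\beta_t\|_1$. By (P1), a vector with $\|\beta\|<1/p$ has all margins below $1/2$.

## B Proof of Theorems 1 and 2

**Proof of Theorem 1.** By (8), $A_t\le C_3\sqrt n$ for all $t$, so $\sum_t\|\mu_t\|_1<\infty$. The products defining $w_t$ and $v_t$ therefore converge, and $\mu_t\to0$. For Algorithm 1 this means that all limiting margins are at least one. For the logistic variant it means that the stop occurs.

By (6), each iterate that is not fitted increases $A_t$ by at least $4\eta/(3n\Lambda)$. This proves (a).

Now let $\beta_t$ be fitted. Proposition 1 and (8) give $\|\beta_t\|_1\le6L^5\Lambda\sqrt m$. Proposition 2, with $k=L^{12}m$ and $u=\|\beta_t\|\beta^*$, gives the second hypothesis of Proposition 3. Hence (1) holds for $\beta_t$. It holds for $\widehat\beta$ by continuity. ∎

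**Proof of Theorem 2.** Put $m=n\mathcal R_1$ and $\varepsilon=L^6\mathcal R_1$. The linear program is feasible by (P1). By duality there is $a\ge0$ such that $\rho=X^T(y\odot a)$ satisfies
$$\|\rho\|_\infty\le1,\qquad \|a\|_1=\|\beta^{\rm mm}\|_1,\qquad |\rho_j|=1\text{ whenever }\beta_j^{\rm mm}\ne0.$$
In particular $\|a\|\le C_3$. With $e_i=(\varepsilon-y_ix_i^T\beta^*)_+$, we have
$$\varepsilon\|a\|_1\le\rho^T\beta^*+a^Te\le\|\beta^*\|_1+C_3\|e\|.$$
Here $\|\beta^*\|_1\le\sqrt m\,\mathcal R_1$, and Lemma 4 below gives $\|e\|\lesssim L^{15/4}\varepsilon\sqrt m$. Thus $\|\beta^{\rm mm}\|_1=\|a\|_1\le L^4\sqrt m$.

Choose $l$ with $\theta_l<1\le\theta_{l+1}$. Then $N_{l+1}(y\odot a)=0$, so (P4) shows that $\beta^{\rm mm}$ is $C_2L^{12}m$-sparse. By Cauchy–Schwarz, Proposition 3 applies with $\Lambda=1$. ∎

**Proof of Corollary 1.** The bound for arbitrary estimators is the counting argument of [1, 12], which we recall. Restrict $\beta^*$ to the first $s$ coordinates. The sample hyperplanes cut the unit sphere of $\mathbb R^s$ into at most $2(en/(s-1))^{s-1}$ open cells, and the labels are constant on each cell.

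If an estimator has error at most $\epsilon$ everywhere, then this many balls of radius $\epsilon$ cover the sphere. Their projections cover the unit ball of $\mathbb R^{s-1}$, which requires at least $\epsilon^{-(s-1)}$ balls. Hence $\epsilon\ge(s-1)/(2en)$.

The upper bound for $\widehat\beta$ follows from (1) and $\|\beta^*\|_1^2\le s$. For the lower bound, apply (1) to a vector with $s$ entries equal to $s^{-1/2}$. The additive term $s/n$ is absorbed using the bound just proved. ∎

**Proof of Corollary 2.** Fix $s$. We may assume $\tau_s\le1/2$. Write $\beta^\circ=\lambda\beta^*+h$, where $\beta^*$ is the normalized restriction to the $s$ largest entries. Then $h\perp\beta^*$, $\|h\|=\tau_s$, $\lambda\ge1/2$ and $\|\beta^\circ-\beta^*\|\le2\tau_s$.

If $y_ix_i^T\beta^*<0$, then $|x_i^T\beta^*|\le V_i:=2(|x_i^Th|+|\epsilon_i|)$. Given $\xi_i$, $g_i^Th$ and $\epsilon_i$, the variable $x_i^T\beta^*$ has density at most $1/\sigma$. Therefore
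$$\mathbb E\zeta^3\lesssim\max_i\mathbb EV_i^3\lesssim\tau_s^3+\varsigma^3.$$
Since $\Lambda\ge n$, the last term of $\mathcal R_\Lambda$ is at most $s/n$. The claim follows from (1) and Jensen's inequality. ∎

## C Proof of Propositions 1, 2 and 3

### C.1 Technical Lemmas

**Proof of Lemma 1.**

*Submatrix norms.* Fix a set $I$ of rows and a set $J$ of columns. For a unit vector $u$, Markov's inequality gives $\mathbb P(\|(Xu)_I\|^2>K^2z)\le2^{|I|}e^{-z}$. A $1/2$-net then shows that the operator norm of $X_{IJ}$ exceeds $2K\sqrt z$ with probability at most $2^{|I|}5^{|J|}e^{-z}$.

Taking the full matrix and $z=4p$ proves the upper bound in (P1). Taking $z=5(|I|+|J|)L$ and a union bound gives, with probability at least $1-C/p$,
$$\|X_{IJ}\|_{\rm op}\lesssim\sqrt{(|I|+|J|)L}\qquad\text{for all }I,J.$$

*Proof of (P1).* Fix a unit vector $b$. Given the $\xi_i$, the vector $X^Tb$ is Gaussian with covariance $\sigma^2I_p$. Multiplying its maximal density by the volume of a ball gives $\mathbb P(\|X^Tb\|\le2\lambda\sqrt p)\le(C\lambda)^p$.

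The unit sphere of $\mathbb R^n$ has a $(\lambda/C)$-net of size $(C/\lambda)^n\le(C/\lambda)^{p/2}$. For a small constant $\lambda$, a union bound over the net has failure probability at most $e^{-p}$. The upper bound in (P1) extends the estimate from the net to the sphere.

*Proof of (P2).* Assume $b,u\ne0$. Sort the entries of $b$ by magnitude and split them into blocks of size $q=\lceil\|b\|_1^2/\|b\|^2\rceil$. The $\ell_2$ norms of the blocks sum to at most $\|b\|+\|b\|_1/\sqrt q\le2\|b\|$. Do the same for $u$, with block size $k=\lceil\|u\|_1^2/\|u\|^2\rceil$. The submatrix bound gives $|b^TXu|\lesssim\sqrt{(q+k)L}\,\|b\|\|u\|$, which is (P2).

*Proof of (P3).* We use the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1]. Consider a class of sets with shatter coefficient $\mathbb S$, and put $z=(\log\mathbb S(2n)+\log(4/\delta'))/n$. With probability at least $1-2\delta'$, the true and empirical measures of all sets in the class satisfy
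$$P-P_n\le2\sqrt{Pz},\qquad P_n-P\le2\sqrt{P_nz}.$$
For the class in (P3), counting supports and applying Sauer's lemma gives $\log\mathbb S(2n)\lesssim kL$. Take $\delta'=p^{-2}$ and a union bound over integers $k\le p$.

*Proof of (P4).* It suffices to treat integers $A\ge1$. Put $\lambda=1/(4C_1^2AL^3)$ and
$$\mathcal N_A=\{b'\in\lambda\mathbb Z^n:\|b'\|_1\le A\}.$$
Each element is a sum of at most $A/\lambda$ signed coordinate vectors of length $\lambda$. Hence $\log|\mathcal N_A|\le(A/\lambda)\log(2n+1)\lesssim A^2L^4$.

Condition on the $\xi_i$. For fixed $b'$, the entries of $X^Tb'$ are independent Gaussian variables with standard deviation $\sigma\|b'\|$. So $N_l(b')$ is a sum of independent indicators. Let $\bar N_l(b')$ be its conditional mean. By Chernoff's bound,
$$\tfrac12\bar N_l(b')-k\le N_l(b')\le2\bar N_l(b')+k\tag{9}$$
with probability at least $1-2e^{-k}$. Take $k=CA^2L^4$ with $C$ large. A union bound gives (9) for all $A$, all $b'\in\mathcal N_A$ and all $-1\le l\le L+2$, with probability at least $1-1/p$. We work on this event together with (P2).

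Let $\|b\|_1\le A$. If $\|b\|\le1/(4C_1\sqrt L)$, then (4) for $X^T$ gives $N_l(b)\le N_0(b)\lesssim LA^2$, and we are done.

Otherwise, round each entry of $b$ toward zero to obtain $b'\in\mathcal N_A$. Then
$$\|b-b'\|_1\le A,\qquad \|b-b'\|\le\sqrt{\lambda A}=\frac1{2C_1L^{3/2}},\qquad \|b'\|\ge\frac1{8C_1\sqrt L}.$$
By (4), at most $4C_1^2A^2L^3\le k$ entries of $X^T(b-b')$ exceed $1/L$ in absolute value. Therefore
$$N_l(b)\le N_{l-1}(b')+k,\qquad N_{l+2}(b')\le N_{l+1}(b)+k.\tag{10}$$

Let $\bar\Phi$ be the standard Gaussian tail. Its hazard rate at $z$ is at most $1+z_+$, and $\bar\Phi(\sqrt{2L})\le1/p$. Hence, for $0\le\omega\lesssim L^{-1/2}$ and all real $z$,
$$\bar\Phi(z)\le C\,\bar\Phi(z+\omega)+1/p.$$
Apply this to both tails of every entry of $X^Tb'$, with $\omega=3/(L\sigma\|b'\|)$. We obtain
$$\bar N_{l-1}(b')\le C\bar N_{l+2}(b')+2.$$
Together with (9) and (10), this gives $N_l(b)\lesssim N_{l+1}(b)+k$. ∎

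From now on we work on $\mathcal E$. The next lemma converts agreement of signs into directional accuracy.

**Lemma 3.** *Let $\bar\beta,\beta^*$ be unit vectors, and put $\Delta=\bar\beta-\beta^*$ and $d=\|\Delta\|$. If $\beta^*$ is $k$-sparse and $\|\Delta\|_1\le\sqrt k\,d+1/n$, then*
$$nd\lesssim\#\{i:x_i^T\beta^*>0>x_i^T\bar\beta\}+kL^2.$$

*Proof.* We may assume $d\ge1/n$, so that $\|\Delta\|_1\le2\sqrt k\,d$. Let $\Delta'$ keep the $k'=\lceil CkL\rceil$ entries of $\Delta$ of largest magnitude, or all entries if $k'>p$. For $C$ large,
$$\|\Delta-\Delta'\|\le\frac{\|\Delta\|_1}{\sqrt{k'}}\le\frac d{10+2C_1\sqrt L}.$$
By (4), $|x_i^T(\Delta-\Delta')|\le d$ for all but $CkL$ rows.

Put $\beta'=\beta^*+\Delta'$ and
$$E=\{x:x^T\beta^*>0,\ x^T\beta'<-d\}.$$
Apart from the exceptional rows, every $x_i\in E$ is counted in the statement. By (P3), it remains to show that $\mathbb P(x\in E)\ge cd$.

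Since $\|\beta'-\bar\beta\|\le d/10$, we have $\|\beta'\|\ge4/5$, and the angle $\phi$ between $\beta'$ and $\beta^*$ is at least $4d/5$. In a plane containing both vectors, $\{x^T\beta^*>0>x^T\beta'\}$ is a wedge of angle $\phi$.

Consider the points of this wedge whose radius lies in $[10,11]$ and whose angle from the edge $x^T\beta'=0$ lies in $[\phi/4,\phi/2]$. They satisfy $x^T\beta'\le-8\phi/(2\pi)<-d$, and they form a set of area at least $\phi$. The lower bound on two-dimensional densities finishes the proof. ∎

The same density bound shows that two classifiers at directional distance $d$ disagree with probability at least $cd$. Conversely, suppose $d\le1$ and let $h$ be the component of $\bar\beta$ orthogonal to $\beta^*$. Disagreement forces $|x^T\beta^*|\le2|x^Th|$. Conditioning on $\xi$ and $g^Th$ bounds the probability of this by $Cd$. This justifies the remark in Section 2.2.

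**Lemma 4.** *Let $\beta^*$ be an $s$-sparse unit vector and let $\varepsilon\ge\max(\zeta,sL/n)$.*

*(a) The set $F=\{i:y_ix_i^T\beta^*\le0\}$ satisfies $|F|\lesssim n\varepsilon$.*

*(b) If $h$ is $s$-sparse and $\|h\|\lesssim\varepsilon$, then the vector with entries $e_i=(\varepsilon-y_ix_i^T(\beta^*-h))_+$ satisfies $\|e\|\lesssim L^{3/4}\varepsilon\sqrt{n\varepsilon}$.*

*Proof.* Write $f_i=(-y_ix_i^T\beta^*)_+$, so that
$$\|f\|^2=n\zeta^3,\qquad y_ix_i^T\beta^*=|x_i^T\beta^*|-2f_i.\tag{11}$$
Each $i\in F$ has $|x_i^T\beta^*|\le\varepsilon$ or $f_i>\varepsilon$. So (a) follows from (5) and (11).

For (b), take $\lambda=C\sqrt L\,\varepsilon\ge\max(\varepsilon,2C_1\sqrt L\|h\|)$. By (11),
$$e_i\le2\lambda\,\mathbf 1\{|x_i^T\beta^*|\le2\lambda\}+|x_i^Th|\,\mathbf 1\{|x_i^Th|>\lambda\}+2f_i.$$
Now (5) and (4) give
$$\|e\|^2\lesssim\lambda^2(n\lambda+sL)+Ls\varepsilon^2+n\zeta^3\lesssim L^{3/2}n\varepsilon^3.\qquad∎$$

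### C.2 Proof of Proposition 1

Write $\mathcal R=\mathcal R_\Lambda$ and $\varepsilon=L^6\mathcal R$, so that $n\varepsilon=L^6m$. We have $\|\beta^*\|_1^2/\Lambda^2\le n\mathcal R^3$ and $\|\beta^*\|_1^2/p^2\le s/n^2\le n\mathcal R^3$. Hence
$$\delta\|\beta^*\|_1\le3L\sqrt m\,\mathcal R\le\varepsilon\sqrt m.\tag{12}$$

Let $t_1$ be the first time at which $\nu_t\le\varepsilon$. It is finite because $A_t$ is bounded. Let $S$ be the support of $\beta^*$. Define the set of missed signals and a potential by
$$M_t=\{j\in S:\operatorname{sign}(\beta_j^*)\rho_{t,j}<1-\delta\},\qquad D_t=(1+\delta)\|\beta^*\|_1-\rho_t^T\beta^*.$$
By (8),
$$0\le D_t\le2\delta\|\beta^*\|_1+3\sqrt s\,\|\beta^*_{M_t}\|.\tag{13}$$

***Stage One.*** We first show that
$$t\le t_1\ \text{ and }\ A_t\le L^{3/2}\sqrt m\quad\Longrightarrow\quad\|\beta^*_{M_t}\|\lesssim\nu_t+\varepsilon.\tag{14}$$
If $\|\beta_t\|<1/p$, then $\nu_t\ge1/3$ by (6), and the conclusion is trivial. Otherwise put $\Delta=\beta_t/\|\beta_t\|-\beta^*$.

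For $t'<t_1$ we have $\|\mu_{t'}\|\le\sqrt{\|\mu_{t'}\|_1}\le\|\mu_{t'}\|_1/\sqrt{n\varepsilon}$. Summing gives
$$\|a_t\|\le A_t/\sqrt{n\varepsilon}\le L^{-3/2}.$$
By (4) for $X^T$, at most $CLA_t^2\le CL^4m$ coordinates have $|\rho_{t,j}|>1/2$. The others contribute at most $p^{-3}$ to $\|\beta_t\|_1$. Thus
$$\|\Delta\|_1\le CL^2\sqrt m\,\|\Delta\|+p^{-2}.$$

A sample on which $\beta_t$ and $\beta^*$ disagree either lies in $F$ or is misclassified by $\beta_t$. By Lemma 4(a) and (6), there are at most $Cn\varepsilon+3n\nu_t$ such samples. Lemma 3 with $k=CL^4m$ gives $\|\Delta\|\lesssim\nu_t+\varepsilon$.

For $j\in M_t$, (7) gives $\operatorname{sign}(\beta_j^*)\beta_{t,j}\le e^{-\Lambda\delta}\le p^{-3}$. Hence $|\beta_j^*|\le|\Delta_j|+p^{-2}$, and (14) follows.

Next we bound the progress of one step. Let $t<t_1$, so that $\nu_t>\varepsilon$. By (5) and $sL\le n\varepsilon/L^5$, at most $n\nu_t/2$ samples have $|x_i^T\beta^*|\le c\nu_t$, for a small constant $c$. At least half of the weight $\|\mu_t\|_1$ therefore lies on the other samples. Also, by Lemma 4(a),
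$$\frac{\|f\|_1}n\le\frac{\sqrt{|F|}\,\|f\|}n\lesssim\sqrt{\varepsilon\zeta^3}\le\frac{\varepsilon^2}{L^9}.$$
By (11), it follows that $G_t^T\beta^*\ge c\nu_t^2$. Equivalently,
$$D_t-D_{t+1}\ge c\,\nu_t\,(A_{t+1}-A_t).\tag{15}$$

We now prove by induction that $A_t\le L^{3/2}\sqrt m$ for all $t\le t_1$. Suppose this holds up to some $t<t_1$. For every $t'\le t$, (12), (13) and (14) give $D_{t'}+\varepsilon\lesssim\sqrt m\,\nu_{t'}$. Substituting this into (15) and iterating, we obtain
$$\varepsilon\le D_{t+1}+\varepsilon\le(D_0+\varepsilon)\exp(-cA_{t+1}/\sqrt m).$$
Since $D_0\le2\sqrt s$ and $\varepsilon\ge1/n$, this gives $A_{t+1}\le CL\sqrt m\le L^{3/2}\sqrt m$. The induction is complete, and
$$A_{t_1}\le L^{3/2}\sqrt m,\qquad \|\beta^*_{M_{t_1}}\|\lesssim\varepsilon.$$

***Stage Two.*** Put $h=\beta^*_{M_{t_1}}$ and $u=\beta^*-h$, and let $t\ge t_1$. For $j$ in the support of $u$, the quantity $\operatorname{sign}(u_j)\rho_{\cdot,j}$ is at least $1-\delta$ at time $t_1$ and at most $1+\delta$ at time $t$. Therefore
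$$(\rho_t-\rho_{t_1})^Tu\le2\delta\|\beta^*\|_1.$$

Let $e$ be as in Lemma 4(b), so that $\varepsilon\le y_ix_i^Tu+e_i$ for every $i$. Multiply by $a_{t,i}-a_{t_1,i}\ge0$ and sum over $i$. By (8), (12) and Lemma 4(b),
$$\varepsilon(A_t-A_{t_1})\le(\rho_t-\rho_{t_1})^Tu+\|a_t\|\|e\|\le2\varepsilon\sqrt m+CL^{15/4}\varepsilon\sqrt m.$$
Hence $A_t\le CL^{15/4}\sqrt m\le L^4\sqrt m$. ∎

### C.3 Proof of Proposition 2

Write $N_l=N_l(y\odot a_t)$. It suffices to find a set $T$ with
$$|T|\lesssim k,\qquad \|(\beta_t)_{T^c}\|_1\le C\sqrt k\,\|\beta_t-u\|+p\alpha.\tag{16}$$
The claim then follows from Cauchy–Schwarz on the union of $T$ and the support of $u$.

If $N_0\le2k$, take $T=\{j:|\rho_{t,j}|>1/2\}$.

Otherwise, let $l$ be the largest index with $N_l>2k$. By (8), $l\le L$. Put
$$T=\{j:|\rho_{t,j}|>\theta_l\},\qquad \lambda=e^{\Lambda(\theta_l-1)}.$$
Since $N_{l+1}\le2k$, repeated use of (P4) gives
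$$N_{l-q}\le3k(C_2+1)^{q+1},\qquad 0\le q\le l.$$
In particular $|T|\lesssim k$.

By (7), a coordinate with $\theta_{l-q}<|\rho_{t,j}|\le\theta_{l-q+1}$ has $|\beta_{t,j}|\le\lambda e^{-(q-1)\Lambda/L}$. For $C_0$ large, $e^{\Lambda/L}\ge e^{2C_0}\ge2(C_2+1)$. Thus
$$\|(\beta_t)_{T^c}\|_1\le p\alpha+3k\lambda\sum_{q\ge1}(C_2+1)^{q+1}e^{-(q-1)\Lambda/L}\le p\alpha+Ck\lambda.$$

On the other hand, more than $k$ coordinates of $T$ lie outside the support of $u$. By (7), each of them has $|\beta_{t,j}|\ge\lambda/3$. Hence $\|\beta_t-u\|\ge\sqrt k\,\lambda/3$, which proves (16). ∎

### C.4 Proof of Proposition 3

Write $\mathcal R=\mathcal R_\Lambda$ and $\varepsilon=L^6\mathcal R$. Put $\Delta=\beta/r-\beta^*$ and $d_+=\|\Delta\|+s/n$. Since $\beta$ is fitted, $r\ge1/p$. The second hypothesis therefore gives
$$\|\Delta\|_1\le CL^6\sqrt m\,\|\Delta\|+\frac1n\lesssim L^6\sqrt m\,d_+.\tag{17}$$

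***Upper bound.*** The vector $\beta$ classifies every sample correctly, so it disagrees with $\beta^*$ only on $F$. Lemma 3 with $k=CL^{12}m$ and Lemma 4(a) give
$$\|\Delta\|\lesssim\varepsilon+L^{14}m/n\lesssim L^{14}\mathcal R.$$

***Lower bound.*** By (3) and (17), every set $I$ with $|I|\lesssim n\varepsilon$ satisfies
$$\|(X\Delta)_I\|\lesssim L^{13/2}\sqrt m\,d_+.\tag{18}$$
One of the three terms of $\mathcal R$ is at least $\mathcal R/3$. If it is $s/n$, there is nothing to prove.

Suppose that $\zeta\ge\mathcal R/3$. For $i\in F$ we have $y_ix_i^T\Delta\ge f_i$. Applying (18) with $I=F$ gives $\sqrt{n\zeta^3}\lesssim L^{13/2}\sqrt m\,d_+$. Hence $d_+\ge cL^{-13/2}\mathcal R$.

Finally, suppose that the third term is at least $\mathcal R/3$. This term is at most one, so $\mathcal R\le3$. Moreover,
$$c\Lambda\sqrt m\,\mathcal R\le\|\beta^*\|_1\le\frac{\|\beta\|_1}r+\|\Delta\|_1\lesssim\frac{L^5\Lambda\sqrt m}r+L^6\sqrt m\,d_+.$$
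Since $\Lambda\ge1$, either $d_+\ge cL^{-6}\mathcal R$, in which case we are done, or $1/r\ge cL^{-5}\mathcal R$.

In the latter case, put $\tau=c'L^{-5}\mathcal R$, where the constant $c'$ is small enough that $\tau\le\min(1,1/(4r))$. Let $I=\{i:|x_i^T\beta^*|\le\tau\}$. If $n\tau\le CsL$ for a large constant $C$, then $d_+\ge s/n\ge cL^{-6}\mathcal R$.

Otherwise, (5) gives $cn\tau\le|I|\lesssim n\varepsilon$. Since $\beta$ is fitted, every $i\in I$ satisfies
$$y_ix_i^T\Delta\ge\frac1{2r}-\tau\ge\tau.$$
By (18), $\tau\sqrt{n\tau}\lesssim L^{13/2}\sqrt m\,d_+$. The left side is a constant multiple of $L^{-15/2}\sqrt m\,\mathcal R$. Therefore $d_+\ge cL^{-14}\mathcal R$. ∎
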